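# When Is a Weight Transfer a Sampling? Identifying the Row–Column Measure of a Deep Mean Field Network from Training

Claude

*Autonomous unpublished manuscript*

## Abstract

The row–column (RC) ansatz of Chen et al. treats the weights of a deep mean field network as samples from a measure, so that resampling transfers them to another width. We ask the converse: must every transfer that preserves training be a sampling, and from which measure?

We consider fully connected networks with biases, bounded weights and at least two hidden layers, of finite or infinite width. They are trained by SGD on the square loss with arbitrarily small positive weight decay. Suppose the real analytic activation $\psi$ is not affine and satisfies $\psi(0)\ne0$ and $\psi'(0)\neq0$. We prove that two networks make the same predictions throughout training on all data if and only if the iterated row and column averages of their weights have the same law. The statement fails if any of these three conditions on $\psi$ is dropped. Without weight decay, we prove it for logistic networks of finite width.

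In both settings, every exact transfer between finite widths copies neurons in fixed proportions and adds matrices whose blocks have zero row and column sums. In the first setting we also obtain a necessary and sufficient condition for a uniformly bounded sequence of initializations to have a mean field limit.

## 1 Introduction

Growing a trained network lets one reuse the computation already spent on it. Chen et al. [1] explain this practice from the mean field point of view. Their RC ansatz writes each hidden matrix as $w_{ij}=\phi(\mathcal R_i,\mathcal C_j)$ and describes the network by a product of measures, one for each class of indices in its $\Gamma$ set. For a fully connected network, the classes that grow with the width are the hidden layers. Sampling from these measures gives a network of another width. They note that $(\phi,\mathcal R,\mathcal C)$ is not unique and leave this issue aside.

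That argument goes from a measure to a transfer. We study two questions in the opposite direction:

1. If a transferred network trains exactly like the original, must it have been obtained by sampling?
2. Is there a canonical RC measure that contains all the information training uses, and no more?

The following example shows that neither the function computed nor the histogram of the weights is the answer.

**Example 1.1 (Three ways to double the width).** Take a logistic network with two hidden layers of width one and middle weight $w$. Copy both neurons, and for $\varepsilon\ne0$ use one of the middle matrices
$$
\begin{pmatrix}w&w\\ w&w\end{pmatrix},\qquad
\begin{pmatrix}w+\varepsilon&w-\varepsilon\\ w-\varepsilon&w+\varepsilon\end{pmatrix},\qquad
\begin{pmatrix}w+\varepsilon&w-\varepsilon\\ w+\varepsilon&w-\varepsilon\end{pmatrix}.
$$
With mean field scaling, all three compute the original function, and the last two have the same histogram. The first two train exactly like the original. The third has unequal column means and, by the results below, does not.

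Row and column means are only the first statistics of a neuron. One can multiply them, average the products along rows or columns again, and continue. We call the law of all these statistics the *complete RC measure*. It is easy to show that this measure determines training. The difficulty is the converse, since one observes only a scalar output and cannot update one layer without updating the others.

The main contributions are as follows. All concern fully connected networks with biases and bounded weights, trained by SGD on the square loss.

1. **Training determines the complete RC measure.** Theorem 3.5 proves this at finite and infinite width, for positive weight decay and analytic non-affine $\psi$ with $\psi(0)\psi'(0)\ne0$. No genericity of the weights is assumed. Theorem 3.6 proves it without weight decay for finite logistic networks.
2. **A classification of exact transfers.** In both settings, Corollary 3.8 finds all exact transfers between finite widths.
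3. **A converse to the mean field limit.** In the first setting, a uniformly bounded sequence of networks has limiting training predictions if and only if its complete RC measures converge (Theorem 3.9). This measure is also the smallest description with closed dynamics (Corollary 3.7).

The proofs are in the Appendix.

## 2 Related work

### 2.1 Model growth and identifiability

Net2Net [2] widens a network while preserving its function. Ma et al. [3] characterize a class of function-preserving widenings by a row-sum condition. Duplication with suitably scaled learning rates also preserves the whole training trajectory [4]. Joudaki et al. [5] show that neurons remain clones during training under the weaker condition of constant block row and column sums. This is essentially the implication (d)⇒(a) of Theorem 3.5 at finite width. We prove that the condition is necessary.

Lie brackets of gradient fields were used to study conservation laws in [6] and invariant manifolds in [7], where the classification is complete for generic two-layer networks. Our question is one of observability, and our starting point is the observation space of Hermann and Krener [8].

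Fefferman [9] and Vlačić and Bölcskei [10] recover finite networks from their functions under nondegeneracy conditions. We borrow their use of complex poles for Theorem 3.6. Example 1.1 shows that recovering a network from its training behaviour is a different problem.

### 2.2 Mean field neural networks

Deep mean field limits have been constructed for several classes of initializations [11, 12, 13, 14]. The difficulty of closing the dynamics of a measure is discussed in [11, Section 4.3] and in [1]. The neuronal embedding of Nguyen and Pham [13] gives closed dynamics on fixed probability spaces, and we use that formulation. These works give sufficient conditions for a limit. We know of no earlier necessary and sufficient condition.

The complete RC measure adapts a known object of graph theory. Tree counts characterize fractional isomorphism of graphs [15, 16], and Grebík and Rocha [17] extended this to graphons through iterated degree measures. The equivalence (c)⇔(d) below is their result adapted to signed, layered kernels.

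Tree observables also describe non-exchangeable particle systems [18] and the separating power of message passing networks [19]. In the latter problem one may choose the message functions freely. Here the activation and the optimizer are fixed, and only the data can vary.

## 3 Methodology

### 3.1 The complete RC measure

Fix an input dimension $d\ge1$, a number of hidden layers $L\ge2$, and a real analytic activation $\psi:\mathbb R\to\mathbb R$.

**Definition 3.1 (Network).** A network $\theta$ consists of probability spaces $(\Omega_\ell,P_\ell)$, $1\le\ell\le L$, and bounded measurable weights
$$u:\Omega_1\to\mathbb R^d,\quad b_\ell:\Omega_\ell\to\mathbb R,\quad w_\ell:\Omega_{\ell+1}\times\Omega_\ell\to\mathbb R\ \ (\ell<L),\quad v:\Omega_L\to\mathbb R .$$
Write $(W_\ell a)(i)=\int w_\ell(i,j)a(j)P_\ell(dj)$, and let $W_\ell^*$ be the adjoint. For an input $x$, put
$$h_1=u\cdot x+b_1,\qquad z_\ell=\psi(h_\ell),\qquad h_{\ell+1}=W_\ell z_\ell+b_{\ell+1},\qquad f_x(\theta)=\int v z_L .$$
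The network has *finite widths* $N_1,\dots,N_L$ if each $P_\ell$ is uniform on $N_\ell$ points.

Gradients are taken in $L^2$. With $\beta_L=v\psi'(h_L)$ and $\beta_\ell=\psi'(h_\ell)W_\ell^*\beta_{\ell+1}$, they are
$$\nabla_uf_x=\beta_1x,\qquad \nabla_{b_\ell}f_x=\beta_\ell,\qquad \nabla_{w_\ell}f_x=\beta_{\ell+1}\otimes z_\ell,\qquad \nabla_vf_x=z_L .$$
Fix $\eta>0$ and $0<\rho\le1$. Training on a stream $(x_t,y_t)_{t\ge0}$ in $\mathbb R^{d+1}$ means
$$\theta_{t+1}=\rho\,\theta_t+\eta\big(y_t-f_{x_t}(\theta_t)\big)\nabla f_{x_t}(\theta_t),\qquad\theta_0=\theta. \tag{3.1}$$
At finite width this uses the mean field parametrization and learning rates of [1]. The case $\rho<1$ is weight decay. The *loss curve* is the sequence $(y_t-f_{x_t}(\theta_t))^2$, $t\ge0$.

**Definition 3.2 (Training equivalence).** We write $\theta\sim\theta'$ if $f_x(\theta_t)=f_x(\theta_t')$ for every common stream, every $t\ge0$ and every $x$. We then call $\theta'$ an *exact transfer* of $\theta$.

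**Definition 3.3 (Complete RC measure).** The *statistics* of layer $\ell$ form the smallest sets of expressions $\mathcal T_\ell$ such that

- $1,b_\ell\in\mathcal T_\ell$, the coordinates $u^1,\dots,u^d$ lie in $\mathcal T_1$, and $v\in\mathcal T_L$;
- each $\mathcal T_\ell$ is closed under products;
- $W_\ell\mathcal T_\ell\subset\mathcal T_{\ell+1}$ and $W_\ell^*\mathcal T_{\ell+1}\subset\mathcal T_\ell$.

The *label* of a neuron $i\in\Omega_\ell$ is $(a(i))_{a\in\mathcal T_\ell}\in\mathbb R^{\mathcal T_\ell}$. Let $\mu_\ell(\theta)$ be its law, and put $\mu(\theta)=\prod_\ell\mu_\ell(\theta)$.

The row means $W_\ell1$ and column means $W_\ell^*1$, whose correlations are measured in [1], are statistics of degree one. The next definition describes sampling without sampling error.

**Definition 3.4 (Lift).** A network $\theta$ is a *lift* of $\bar\theta$ if there are measure-preserving maps $\lambda_\ell:\Omega_\ell\to\bar\Omega_\ell$ such that, almost everywhere, $u,b_\ell,v$ are the pullbacks of $\bar u,\bar b_\ell,\bar v$, and
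$$w_\ell(i,j)=\bar w_\ell\big(\lambda_{\ell+1}(i),\lambda_\ell(j)\big)+Z_\ell(i,j).$$
Here the operator with kernel $Z_\ell$ must annihilate all bounded functions of $\lambda_\ell$, and its adjoint must annihilate all bounded functions of $\lambda_{\ell+1}$.

At finite width, the last requirement says that each block of $Z_\ell$ has zero row and column sums.

**Theorem 3.5.** *Assume $0<\rho<1$ and*
$$\psi\text{ is not affine},\qquad\psi(0)\ne0,\qquad\psi'(0)\ne0.\tag{A}$$
*Let $\pi$ be any probability law with a Lebesgue density on $\mathbb R^{d+1}$. For any two networks, the following are equivalent.*

(a) *$\theta\sim\theta'$.*

(b) *On one common i.i.d. stream from $\pi$, their entire loss curves coincide with positive probability.*

(c) *$\mu(\theta)=\mu(\theta')$.*

(d) *They are lifts of a common network.*

Condition (A) holds for the logistic, softplus and exponential activations. For finite logistic networks, a different proof removes the weight decay.

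**Theorem 3.6.** *Let $\rho=1$ and $\psi(h)=1/(1+e^{-h})$. Then (a)–(d) are equivalent for any two networks of finite widths.*

Call a map $D$ defined on all networks a *closed description* if $D(\theta)$ determines $x\mapsto f_x(\theta)$ and, together with the sample, determines the value of $D$ after one step of (3.1).

**Corollary 3.7.** *Under the assumptions of Theorem 3.5, $\mu$ is a closed description, and it is a function of every other closed description.*

Thus every closed version of the RC ansatz that is valid for all networks must encode $\mu$.

### 3.2 Consequences for weight transfer

**Corollary 3.8 (All exact transfers).** *Assume the setting of Theorem 3.5 or 3.6, and let $\theta$ have finite widths $n_\ell$. Let $n_\ell^*$ be the least common denominator of the masses of the atoms of $\mu_\ell(\theta)$.*

1. *An exact transfer to widths $N_\ell$ exists if and only if $n_\ell^*$ divides $N_\ell$ for every $\ell$.*
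2. *If the biases within each layer are distinct, then $n_\ell^*=n_\ell$. Up to reordering neurons, the exact transfers to widths $k_\ell n_\ell$ are then obtained as follows. Repeat each neuron of layer $\ell$ exactly $k_\ell$ times, and add to each hidden matrix any matrix whose $k_{\ell+1}\times k_\ell$ blocks have zero row and column sums.*

For example, a network of width 256 with distinct biases has exact transfers to width 1024. It has none to width 1000 or to any width below 256.

For transfers that are exact only in the limit, we have the following criterion.

**Theorem 3.9.** *Assume (A) and $0<\rho<1$, and let $\pi$ be as in Theorem 3.5. For networks $\theta^N$ with uniformly bounded weights, the following are equivalent.*

1. *The predictions $f_x(\theta_t^N)$ converge for every stream, $t$ and $x$.*
2. *On one common i.i.d. stream from $\pi$, with positive probability every term of the loss curve converges.*
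3. *The measures $\mu(\theta^N)$ converge weakly.*

*In that case the limiting predictions are those of a network. They are those of a given network $\theta$ if and only if $\mu(\theta^N)\to\mu(\theta)$. This holds almost surely if $\theta^N$ is formed by drawing $N$ neurons independently from each layer of $\theta$ and keeping their rows and columns.*

Every bounded, asymptotically exact transfer therefore has the same limiting measure as the random sampling of [1].

## 4 Examples

### 4.1 The RC initialization

In the setting of Theorem 3.5, we can compare the two link functions suggested in [1].

**Example 4.1.** Let $w_\ell(i,j)=\mathcal R_\ell(i)+\mathcal C_\ell(j)$, normalized by $\int\mathcal C_\ell=0$, and put $\mathcal R_0=u$ and $\mathcal C_L=v$. Then
$$W_\ell1=\mathcal R_\ell,\qquad W_\ell^*1=\mathcal C_\ell+\int\mathcal R_\ell .$$
So $\mu$ determines the joint law of $(\mathcal R_{\ell-1},b_\ell,\mathcal C_\ell)$ in each layer. Conversely, two such networks with the same joint laws are lifts of a common network. For the additive link, the measure of [1] is therefore identifiable from training, up to the normalization.

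Now let $w_\ell(i,j)=\mathcal R_\ell(i)\mathcal C_\ell(j)$ for $1\le\ell<L$, with each factor centered and independent of the other variables of its layer. Forgetting the factors exhibits this network as a lift of one with zero hidden matrices. Training reveals nothing about the laws of the factors.

### 4.2 Sharpness

**Proposition 4.2.** *If a real analytic $\psi$ violates (A), then for every $L\ge2$ there are finite networks with $\theta\sim\theta'$ and $\mu(\theta)\ne\mu(\theta')$.*

The infinite list of statistics cannot be truncated either. Define the *height* of a statistic as the largest number of nested applications of the operators $W_\ell,W_\ell^*$.

**Proposition 4.3.** *Let $L=2$ and $N\ge4$. There are two networks of width $N$, with weights in $\{0,1\}$ and different complete RC measures, such that:*

- *their statistics of height at most $N-3$ have the same joint law in each layer;*
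- *their predictions agree on every stream at all steps $t\le N/2-2$.*

In the settings of Theorems 3.5 and 3.6 these networks are not equivalent. Hence no number of training steps independent of the width can certify a transfer.

## 5 Conclusion

For the fully connected networks considered here, under (A) and positive weight decay, training sees exactly the complete RC measure. This identifies the measure behind the sampling view of weight transfer and shows that preserving it is necessary.

We have not treated infinite width without weight decay, unbounded weights, or architectures whose $\Gamma$ classes contain several layers. For activations with $\psi(0)=0$, such as tanh and GELU, Proposition 4.2 shows that the statement itself must change. Theorem 3.9 uses compactness and gives no rate.

## 6 Appendix

### 6.1 Notation and spaces

A statistic is a rooted tree. Its edges are hidden matrices, and its vertices carry marks $u^k,b_\ell,v$. Its *degree* is the number of edges and marks. We call $\int a$ a *tree moment*. By Fubini's theorem it does not depend on the choice of root.

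If all weights are bounded by $M\ge1$, the labels lie in the compact metrizable space
$$S_\ell=\big\{\xi\in\mathbb R^{\mathcal T_\ell}:\ |\xi_a|\le M^{\deg a},\ \xi_1=1,\ \xi_{aa'}=\xi_a\xi_{a'}\big\}.$$
By Stone–Weierstrass, the coordinates span a dense subspace of $C(S_\ell)$. Equality of complete RC measures is therefore equivalent to equality of all tree moments. For uniformly bounded networks the same holds for convergence.

Composition with $\psi$ is a real analytic map on the Banach space of bounded measurable functions. Hence weights and predictions after finitely many steps depend analytically on the initial weights and the stream.

### 6.2 The direct implications

The arguments here hold for all analytic $\psi$ and all $\rho\in(0,1]$.

**(a)⇔(b).** Clearly (a) implies (b). Under (b), the difference of the losses at step $t$ is an analytic function of the first $t+1$ samples that vanishes on a set of positive Lebesgue measure. It therefore vanishes identically. Its derivative in $y_t$ is $2f_{x_t}(\theta_t')-2f_{x_t}(\theta_t)$, which gives (a).

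**(d)⇒(a), (c).** If $\theta$ is a lift of $\bar\theta$, then $W_\ell$ and $W_\ell^*$ commute with pullback. By induction, all statistics and all $h_\ell,z_\ell,\beta_\ell$ are pullbacks of those of $\bar\theta$. So the measures and outputs agree. A step of (3.1) multiplies the weights by $\rho$ and adds pulled-back functions and kernels. It thus preserves the lift, with $Z_\ell$ replaced by $\rho Z_\ell$.

**(c)⇒(d).** Let $\lambda_\ell$ be the label maps, and let $\nu_\ell$ be the image of the signed measure $w_\ell\,dP_{\ell+1}dP_\ell$ under $\lambda_{\ell+1}\times\lambda_\ell$. Then $|\nu_\ell|\le M\mu_{\ell+1}\otimes\mu_\ell$, so $\nu_\ell$ has a bounded density $\phi_\ell$. For continuous $g$,
$$\int g\otimes\xi_a\,d\nu_\ell=\int g\,\xi_{W_\ell a}\,d\mu_{\ell+1},\qquad \int\xi_{a'}\otimes g\,d\nu_\ell=\int g\,\xi_{W_\ell^*a'}\,d\mu_\ell.\tag{6.1}$$
In particular, $\mu$ determines $\nu_\ell$.

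Let $\bar\theta$ be the network on $(S_\ell,\mu_\ell)$ with kernels $\phi_\ell$ and with $\bar u,\bar b_\ell,\bar v$ given by the corresponding coordinates. It depends only on $\mu$. By (6.1), $\bar W_\ell\xi_a=\xi_{W_\ell a}$. Thus $W_\ell(g\circ\lambda_\ell)=(\bar W_\ell g)\circ\lambda_{\ell+1}$ for $g=\xi_a$, and by density for all $g\in L^2(\mu_\ell)$. The same holds for the adjoint. So every network with measure $\mu$ is a lift of $\bar\theta$.

### 6.3 Proof of Theorem 3.5

It remains to prove (a)⇒(c). We show that training reveals all tree moments of degree at most three, and that it lets us differentiate along their gradients. Commutators of these gradients then give the other trees.

#### 6.3.1 The observable algebra

Let $\mathcal P$ be the algebra of functions on networks generated by tree moments. Its homogeneous part $\mathcal P_k$ of degree $k$ is finite-dimensional.

A *tree field* is a vector field whose components are $\mathcal P$-linear combinations of statistics, or of tensor products $a'\otimes a$ of statistics in the case of $w_\ell$. The derivative of a statistic along a tree field is a $\mathcal P$-linear combination of statistics. Hence tree fields act as derivations of $\mathcal P$ and are closed under commutators. For $F\in\mathcal P$, the gradient $\nabla F$ is a tree field, since differentiating a tree removes one mark or cuts one edge.

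Define
$$\begin{aligned}
\mathcal O&=\{F\in\mathcal P:\ F(\theta)=F(\theta')\text{ whenever }\theta\sim\theta'\},\\
\mathfrak g&=\{\text{tree fields }X:\ X\mathcal O\subset\mathcal O\},\\
\mathcal G&=\{F\in\mathcal O:\ \nabla F\in\mathfrak g\}.
\end{aligned}$$
The space $\mathfrak g$ is a Lie algebra and a module over the algebra $\mathcal O$. By the product rule, $\mathcal G$ is an algebra.

Let $\widehat{\mathcal G}$ be the algebra of formal series $\sum_kF^{[k]}$ with $F^{[k]}\in\mathcal G\cap\mathcal P_k$. A series with nonzero constant term is invertible in $\widehat{\mathcal G}$. We identify analytic functionals such as $f_x$ with their Taylor series at $\theta=0$.

We will use one rule repeatedly. If $X$ is a constant field or a skew-adjoint linear field, then $[X,\nabla F]=\nabla(XF)$. Consequently,
$$\text{constant fields and skew-adjoint linear fields in }\mathfrak g\text{ preserve }\mathcal G\text{ and }\widehat{\mathcal G}.\tag{6.2}$$

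**Lemma 6.1.** *For every $x$, we have $f_x\in\widehat{\mathcal G}$.*

*Proof.* Let $\theta\sim\theta'$ and $\gamma\in\mathbb R$. A step with $y=f_x(\theta)+\gamma/\eta$ gives
$$\rho\theta+\gamma\nabla f_x(\theta)\ \sim\ \rho\theta'+\gamma\nabla f_x(\theta').\tag{6.3}$$
Taking $\gamma=0$ repeatedly gives $\rho^n\theta\sim\rho^n\theta'$.

If an analytic functional $F$ is constant on equivalence classes, then $s\mapsto F(s\theta)-F(s\theta')$ vanishes at every $s=\rho^n$. These points accumulate at zero, so each $F^{[k]}$ is constant on equivalence classes. In particular, $\mathcal O$ is graded and contains each $f_x^{[k]}$.

Apply $G\in\mathcal O\cap\mathcal P_m$ to (6.3) and differentiate at $\gamma=0$. This shows that $\rho^{m-1}\langle\nabla G,\nabla f_x\rangle$ is constant on equivalence classes. Taking Taylor components gives $\langle\nabla G,\nabla f_x^{[k]}\rangle\in\mathcal O$. Thus $\nabla f_x^{[k]}\in\mathfrak g$. ∎

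#### 6.3.2 Degree one

Put $m_\ell=\int z_\ell$, suppressing the input $x$.

**Lemma 6.2.** *We have $\mathcal P_1\subset\mathcal G$, and $m_\ell\in\widehat{\mathcal G}$ for all $\ell$ and $x$.*

*Proof.* The space $\mathcal P_1$ is spanned by the means of $u^k,b_\ell,w_\ell,v$. Their gradients are constant fields. Since $f_x^{[1]}=\psi(0)\int v$, we have $\int v\in\mathcal G$. Differentiating $f_x$ along $\nabla\int v$ gives $m_L\in\widehat{\mathcal G}$ by (6.2).

Define
$$\Lambda_1=\int(b_1+u\cdot x),\qquad\Lambda_\ell=\int b_\ell+\psi(0)\iint w_{\ell-1}\quad(\ell\ge2),\qquad X_\ell=\nabla\Lambda_\ell .$$
Then $m_\ell^{[1]}=\psi'(0)\Lambda_\ell$. Also $X_\ell h_\ell=\sigma_\ell$, where $\sigma_1=1+|x|^2$ and $\sigma_\ell=1+\psi(0)m_{\ell-1}$ for $\ell\ge2$. Each $\sigma_\ell$ has constant term at least one.

Suppose $m_\ell\in\widehat{\mathcal G}$ with $\ell\ge2$. Then $\Lambda_\ell\in\mathcal G$, so
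$$X_\ell m_\ell=\sigma_\ell\int\psi'(h_\ell)\in\widehat{\mathcal G}.\tag{6.4}$$
Its linear part is $(1+\psi(0)^2)\psi''(0)\Lambda_\ell+\psi(0)\psi'(0)^2\Lambda_{\ell-1}$. Hence $\Lambda_{\ell-1}\in\mathcal G$, and
$$X_{\ell-1}m_\ell=\sigma_{\ell-1}\int\psi'(h_\ell)\,W_{\ell-1}\psi'(h_{\ell-1})\in\widehat{\mathcal G}.$$
The linear part of this functional is a nonzero multiple of $\iint w_{\ell-1}$. Thus $\iint w_{\ell-1}$ and $\int b_\ell$ both lie in $\mathcal G$.

Differentiating $m_\ell$ along $\nabla\int b_\ell$ gives $\int\psi'(h_\ell)\in\widehat{\mathcal G}$. Its constant term is nonzero, so we may divide (6.4) by it. We obtain $\sigma_\ell\in\widehat{\mathcal G}$, and hence $m_{\ell-1}\in\widehat{\mathcal G}$.

By downward induction, $\Lambda_1\in\mathcal G$ for every $x$. This gives the remaining means $\int b_1$ and $\int u^k$. ∎

We may now move the point of expansion. Let $\kappa$ be the constant field that adds $\tau_\ell\in\mathbb R$ to each $b_\ell$, and let $F$ be $f_x$ or $m_\ell$. The curve $s\mapsto F(\cdot+s\kappa)^{[k]}$ is real analytic in the finite-dimensional space $\mathcal P_k$. By (6.2), all its derivatives at zero lie in $\mathcal G$. Therefore $F(\cdot+\kappa)\in\widehat{\mathcal G}$.

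#### 6.3.3 Degrees two and three

Put $r_\ell=W_{\ell-1}1$ and $c_\ell=W_\ell^*1$, with the conventions $r_1=u$ and $c_L=v$. Let $\mathcal B_\ell$ consist of $b_\ell$, $c_\ell$ and the coordinates of $r_\ell$. It has at least three elements.

For $\zeta\in\mathcal B_\ell$ and a function $a$ on $\Omega_\ell$, let $a\partial_\zeta$ be the field that adds $a$ to $\zeta$. For a row mean it adds $a\otimes1$ to $w_{\ell-1}$, and for a column mean it adds $1\otimes a$ to $w_\ell$. It leaves the other elements of $\mathcal B_\ell$ unchanged. For a polynomial $Q$ in these variables,
$$\nabla\int Q=\sum_{\zeta\in\mathcal B_\ell}\frac{\partial Q}{\partial\zeta}\,\partial_\zeta .$$

Regard each mark of a tree as a pendant edge. A tree with two edges is a star, and one with three edges is a star or a path. The tree moments of degrees two and three therefore have the forms
$$\int\zeta\zeta',\quad\int\zeta\zeta'\zeta''\quad(\zeta,\zeta',\zeta''\in\mathcal B_\ell),\qquad\int\zeta\,W_\ell\zeta'\quad(\zeta\in\mathcal B_{\ell+1},\ \zeta'\in\mathcal B_\ell).\tag{6.5}$$

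Since $\psi$ is not affine, there is an open interval on which $\psi'\psi''\ne0$. Let all $\tau_\ell$ range over it, and write $\psi_\ell^{(k)}=\psi^{(k)}(\tau_\ell)$. In the rest of this subsection, Taylor components are taken at $\kappa$.

The linear part of $h_\ell$ is
$$p_1=b_1+u\cdot x,\qquad p_\ell=b_\ell+\psi(\tau_{\ell-1})r_\ell\quad(\ell\ge2).$$
The chain rule gives
$$z_\ell^{[2]}=\tfrac12\psi_\ell''p_\ell^2+\psi_\ell'\psi_{\ell-1}'W_{\ell-1}p_{\ell-1},$$
where the last term is absent for $\ell=1$. It also gives the following elements of $\mathcal G$:
$$m_1^{[2]}=\tfrac12\psi_1''\!\int p_1^2,\quad m_{\ell+1}^{[2]}=\tfrac12\psi_{\ell+1}''\!\int p_{\ell+1}^2+\psi_{\ell+1}'\psi_\ell'\!\int c_\ell p_\ell,\quad f_x^{[2]}=\psi_L'\!\int c_Lp_L,\tag{6.6}$$
$$m_{\ell+1}^{[3]}=\tfrac16\psi_{\ell+1}'''\!\int p_{\ell+1}^3+\psi_{\ell+1}''\psi_\ell'\!\int p_{\ell+1}W_\ell p_\ell+\psi_{\ell+1}'\!\int c_\ell z_\ell^{[2]},\quad f_x^{[3]}=\int c_Lz_L^{[2]}.\tag{6.7}$$

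**Lemma 6.3.** *We have $\mathcal P_2\subset\mathcal G$.*

*Proof.* Suppose that $\int p_\ell^2\in\mathcal G$ for all allowed $\tau$ and $x$. By (6.6), this holds for $\ell=1$. Vary $\psi(\tau_{\ell-1})$, or vary $x$ if $\ell=1$. This shows that all quadratic moments of $(b_\ell,r_\ell)$ lie in $\mathcal G$. In particular,
$$E_\ell=b_\ell\partial_{b_\ell}\in\mathfrak g .$$

Take $Q=m_{\ell+1}^{[2]}$, or $Q=f_x^{[2]}$ if $\ell=L$. Its only term containing $b_\ell$ is a nonzero multiple of $\int b_\ell c_\ell$. Thus $[E_\ell,\nabla Q]$ is a nonzero multiple of the skew-adjoint field
$$J=b_\ell\partial_{c_\ell}-c_\ell\partial_{b_\ell}.$$
By (6.2), $\mathcal G$ contains
$$J\!\int b_\ell^2=-2\int b_\ell c_\ell,\qquad J\!\int b_\ell c_\ell=\int b_\ell^2-\int c_\ell^2,\qquad J\!\int b_\ell r_\ell=-\int c_\ell r_\ell .$$
Hence it contains all quadratic moments of $\mathcal B_\ell$. For $\ell<L$, (6.6) now gives $\int p_{\ell+1}^2\in\mathcal G$. Induction, (6.5) and Lemma 6.2 finish the proof. ∎

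**Lemma 6.4.** *We have $\mathcal P_3\subset\mathcal G$.*

*Proof.* Let $\mathcal D$ be the span of $\mathcal P_1\mathcal P_2$. We already know that $\mathcal D\subset\mathcal G$. For distinct $\zeta,\zeta'\in\mathcal B_\ell$, the skew-adjoint field
$$\zeta\partial_{\zeta'}-\zeta'\partial_\zeta=\Big[\nabla\tfrac12\!\int\zeta^2,\ \nabla\!\int\zeta\zeta'\Big]\tag{6.8}$$
lies in $\mathfrak g$, so it preserves $\mathcal G$.

Let $V_\ell$ be the Euclidean space with orthonormal basis $\mathcal B_\ell$. The expressions (6.5) define a linear surjection
$$\iota:\ \mathcal M=\bigoplus_{\ell\le L}\mathrm{Sym}^3V_\ell\ \oplus\ \bigoplus_{\ell<L}V_{\ell+1}\otimes V_\ell\ \longrightarrow\ \mathcal P_3/\mathcal D .$$
It intertwines the natural action of $\bigoplus_\ell\mathfrak{so}(V_\ell)$ with the action of the fields (6.8).

To check this, consider $\zeta\partial_{c_\ell}$ with $\ell<L$, which adds $1\otimes\zeta$ to $w_\ell$. In a cubic moment, $w_\ell$ can occur inside $c_\ell$, inside $r_{\ell+1}$, or as the middle edge of a path. In the first case, differentiation replaces $c_\ell$ by $\zeta$, as required. In the other two cases it produces an element of $\mathcal D$. Row means are treated symmetrically, and the vector weights produce no extra terms.

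It follows that $\mathcal M_0=\iota^{-1}\big((\mathcal G\cap\mathcal P_3)/\mathcal D\big)$ is a submodule. Use the harmonic decomposition
$$\mathrm{Sym}^3V_\ell=\mathcal H^3(V_\ell)\oplus q_\ell V_\ell,\qquad q_\ell=\sum_{\zeta\in\mathcal B_\ell}\zeta^2,$$
where $\mathcal H^3$ denotes the harmonic cubics. Since $\dim V_\ell\ge3$, the modules $\mathcal H^3(V_\ell)$, $q_\ell V_\ell$ and $V_{\ell+1}\otimes V_\ell$ are irreducible and pairwise non-isomorphic. Hence $\mathcal M_0$ contains every summand onto which it projects nontrivially.

The formulas (6.7) define elements of $\mathcal M_0$. For each $\ell$, one of them has a nonzero multiple of $c_\ell p_\ell^2$ as its component in $\mathrm{Sym}^3V_\ell$. This cubic has nonzero Laplacian. As a product of real linear forms, it is not divisible by $q_\ell$. So it projects nontrivially onto both summands.

For $\ell<L$, the component of $m_{\ell+1}^{[3]}$ in $V_{\ell+1}\otimes V_\ell$ is a nonzero multiple of $p_{\ell+1}\otimes p_\ell$. Therefore $\mathcal M_0=\mathcal M$. ∎

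#### 6.3.4 All degrees

We now use the biases to store intermediate statistics. Call a statistic *bias-free* if it contains no mark $b_\ell$.

**Lemma 6.5.** *Every bias-free tree moment lies in $\mathcal O$. Moreover, $b_\ell^k\partial_{c_\ell}\in\mathfrak g$ for all $k\ge0$.*

*Proof.* Write $\partial_\ell=\partial_{b_\ell}$. By Lemmas 6.2–6.4, $\mathfrak g$ contains $\partial_\ell$, $E_\ell$ and $b_\ell^2\partial_\ell$. For $\zeta\in\mathcal B_\ell\setminus\{b_\ell\}$ it also contains
$$\nabla\!\int b_\ell\zeta=\zeta\partial_\ell+b_\ell\partial_\zeta,$$
$$\nabla\!\int b_{\ell+1}W_\ell b_\ell=(W_\ell b_\ell)\partial_{\ell+1}+(W_\ell^*b_{\ell+1})\partial_\ell+(b_{\ell+1}\otimes b_\ell)\partial_{w_\ell}.$$
The terms in the first line have eigenvalues $-1,1$ under $\operatorname{ad}E_\ell$. Those in the second have joint eigenvalues $(1,-1),(-1,1),(1,1)$ under $(\operatorname{ad}E_\ell,\operatorname{ad}E_{\ell+1})$. Hence each term separately lies in $\mathfrak g$.

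We claim that $a\partial_\ell\in\mathfrak g$ for every bias-free $a\in\mathcal T_\ell$. We have just seen this for $a=1,u^k,v$. The induction steps are
$$[a\partial_\ell,[a'\partial_\ell,b_\ell^2\partial_\ell]]=2aa'\partial_\ell,\qquad[a\partial_\ell,(W_\ell b_\ell)\partial_{\ell+1}]=(W_\ell a)\partial_{\ell+1},$$
and the analogous identity for $W_\ell^*$. They hold because these fields change only biases. Applying $a\partial_\ell$ to $\int b_\ell\in\mathcal O$ gives $\int a\in\mathcal O$.

The last assertion is already known for $k=0,1$. It follows for all $k$ from $[b_\ell^2\partial_\ell,b_\ell^k\partial_{c_\ell}]=k\,b_\ell^{k+1}\partial_{c_\ell}$. ∎

*Proof of (a)⇒(c).* We encode the biases in the column means. Let $\theta\sim\theta'$, with all weights bounded by $M\ge1$. For a polynomial $g$, the field
$$Y_g=\sum_\ell g(b_\ell)\partial_{c_\ell}$$
lies in $\mathfrak g$. It leaves the biases fixed, so its time-one map is $T_g\theta=\theta+Y_g(\theta)$. For $F\in\mathcal O$, the function $F\circ T_g=\sum_nY_g^nF/n!$ is a finite sum and lies in $\mathcal O$.

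By Lemma 6.5, $T_g\theta$ and $T_g\theta'$ therefore have the same bias-free tree moments. This extends to every bounded Borel $g$ on $[-M,M]$. Indeed, $g$ is a bounded almost-everywhere limit of polynomials with respect to the sum of the laws of all the biases.

Take $g(b)=3M\lfloor b/\varepsilon\rfloor$, and mark the quantities of $T_g\theta$ with a tilde. Then $\tilde c_\ell=c_\ell+g(b_\ell)$ and $|c_\ell|\le M$. Choose a continuous $\chi$ equal to $n$ on $[3Mn-M,3Mn+M]$ for every integer $n$. We obtain
$$\varepsilon\lfloor b_\ell/\varepsilon\rfloor=\varepsilon\chi(\tilde c_\ell),\qquad w_\ell=\tilde w_\ell-3M\,1\otimes\chi(\tilde c_\ell),\qquad v=\tilde v-3M\chi(\tilde v).$$
These formulas recover $\theta$, with its biases rounded, without using the biases of $T_g\theta$.

Approximate $\chi$ uniformly by polynomials on the relevant compact interval. Each tree moment of the rounded network is then a limit of polynomials in the bias-free moments of $T_g\theta$. The same polynomials work for $\theta'$, so the two rounded networks have equal tree moments. Letting $\varepsilon\to0$ gives (c). ∎

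### 6.4 Proof of Theorem 3.6

By Section 6.2 it suffices to prove (a)⇒(d). Let $\theta\sim\theta'$ have finite widths.

A *schedule* is a finite sequence $(\gamma_t,x_t)$, applied to both networks by $\theta_{t+1}=\theta_t+\gamma_t\nabla f_{x_t}(\theta_t)$. As in (6.3), the networks compute the same function after every schedule.

Partition $\Omega_\ell\sqcup\Omega_\ell'$ into classes. Two neurons lie in the same class if their preactivations agree for every input after every schedule. Write $h_K$ and $z_K$ for the common values on a class $K$.

#### 6.4.1 Good schedules

Call a schedule *good* if, after it, all entries of $u^1,w_\ell,v$ in both networks are positive, and distinct classes of a layer have distinct functions $h_K$.

Positivity can be reached in $L+1$ steps with $x_t=(1,0,\dots,0)$. Since $\psi>0$, a large $\gamma_0$ makes $v>0$. Then $\beta_L>0$, so a large $\gamma_1$ makes $w_{L-1}>0$ and keeps $v>0$. Continue downward, ending with $u^1$.

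Schedules can be padded with steps $\gamma=0$. For every sufficiently large length, positivity therefore holds on a nonempty open set of schedules. By analyticity, the finitely many pairs of classes are separated on an open dense set. So the good schedules of that length have nonempty interior, and we obtain the following principle.

**(P)** *An analytic identity that holds after all good schedules holds after every schedule, including the empty one.*

Fix a good schedule. Choose $e\in\mathbb R^d$ such that $u\cdot e>0$ in both networks and the numbers $h_K(e)$ are distinct within each layer. On the line $x=se$, every $h_K$ has positive derivative in $s$.

Work with meromorphic germs at $s=0$. Let $\mathbb F_\ell$ be the field generated over $\mathbb C(s)$ by the $z_K$ of layers at most $\ell$, with $\mathbb F_0=\mathbb C(s)$.

**Lemma 6.6.** *The functions $1$, $\psi(h_K)$ and $\psi'(h_K)$, as $K$ ranges over the classes of layer $\ell$, are linearly independent over $\mathbb F_{\ell-1}$.*

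*Proof.* We use Ax's theorem [20]: if $g_1,\dots,g_n\in s\mathbb C[[s]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(s,g_1,\dots,g_n,e^{g_1},\dots,e^{g_n})$ has transcendence degree at least $n$ over $\mathbb C(s)$.

For each layer $k$, choose a $\mathbb Z$-basis $(g_{k,j})_j$ of the additive group generated by its functions $h_K-h_K(0)$. Assume the lemma for the layers below $\ell$.

The $g_{k,j}$ with $k\le\ell$ are linearly independent over $\mathbb Q$. Otherwise, let $k$ be the highest layer in a relation. Necessarily $k\ge2$. The relation places in $\mathbb F_{k-2}$ a nonconstant real combination of $1$ and the activations of layer $k-1$. This contradicts the induction hypothesis.

Each activation is a rational function of the $e^{g_{k,j}}$ of its layer. Hence all the $g_{k,j}$ lie in the field generated over $\mathbb C(s)$ by these exponentials. By Ax's theorem, the exponentials are algebraically independent over $\mathbb C(s)$. In particular, the $Y_j=e^{-g_{\ell,j}}$ are algebraically independent over $\mathbb F_{\ell-1}$.

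We can write
$$\psi(h_K)=\frac1{1+\alpha_KY^{n_K}},$$
where $\alpha_K>0$, the $n_K$ are integer vectors, and the pairs $(\alpha_K,n_K)$ are distinct. Since $h_K'(0)>0$, all the $n_K$ lie in one open half-space. Choose an integer vector $q$ such that the numbers $k_K=n_K\cdot q$ are positive, and are distinct for distinct $n_K$.

A linear relation over $\mathbb F_{\ell-1}$ is an identity of rational functions in $Y$. Substitute $Y_j=\omega^{q_j}$. Among the classes occurring in the relation, take $K$ with $k_K$ maximal, and consider
$$\omega=\alpha_K^{-1/k_K}e^{\mathrm i\pi/k_K}.$$
At this point $\psi(h_K)$ has a simple pole, and $\psi'(h_K)=\psi(h_K)-\psi(h_K)^2$ has a double pole.

Every other class $K'$ in the relation is regular there. If $k_{K'}<k_K$, then $\omega^{k_{K'}}$ is not real. If $k_{K'}=k_K$, then $\alpha_{K'}\ne\alpha_K$. Both coefficients belonging to $K$ must therefore vanish, a contradiction. ∎

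#### 6.4.2 Rows, masses and columns

**Rows.** For a neuron $i$ of layer $\ell+1$ and a class $K$ of layer $\ell$, put $A_i(K)=(W_\ell1_K)(i)$, computed in the network containing $i$. Then
$$h(i)=b(i)+\sum_KA_i(K)z_K .$$
By Lemma 6.6 and (P), $b(i)$ and $A_i(K)$ depend only on the class of $i$, after every schedule. In the first layer the same holds for $b(i)$ and $u(i)$.

Append one step and compare the changes in the biases. This shows that $\beta$ also has a common value $\beta_K$ on each class.

**Masses.** Write $P(K)$ and $P'(K)$ for the masses of $K$ in the two networks. Equality of the outputs, Lemma 6.6 and (P) give $\int_Kv\,dP=\int_Kv'\,dP'$ in layer $L$, after every schedule. An appended step changes the two sides by $\gamma P(K)z_K$ and $\gamma P'(K)z_K$. Thus $P(K)=P'(K)$ in layer $L$.

Suppose the masses agree in layer $\ell+1$. Each class $K'$ of that layer then contains a neuron $i$ of the first network and a neuron $j$ of the second. Appending a step to the identity $A_i(K)=A_j(K)$ gives
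$$\beta_{K'}P(K)z_K=\beta_{K'}P'(K)z_K .$$
After a good schedule, $\beta_{K'}z_K>0$. By induction, $P(K)=P'(K)>0$ in every layer.

**Columns.** After a good schedule, the functions $\beta_K$ of any layer $\ell$ are linearly independent over $\mathbb R$. To see this, take real numbers $a_K$, not all zero, and vary $b_\ell$ in the first network at rate $a_K/P(K)$ on $K$. The output varies at rate $\sum_Ka_K\beta_K$.

For $k\ge\ell$, the resulting variation $\dot h_k$ is constant on classes and has values in $\mathbb F_{k-1}$. It satisfies
$$\dot h_{k+1}(i)=\sum_KA_i(K)\,\psi'(h_K)\,\dot h_k(K),\qquad A_i(K)>0 .$$
By Lemma 6.6, a nonzero variation remains nonzero in the next layer. The same argument, with $\int_Kv>0$ in place of $A_i(K)$, applies to the output. This proves the independence.

For a neuron $j$ of layer $\ell<L$,
$$\beta(j)=\psi'(h(j))\sum_{K'}(W_\ell^*1_{K'})(j)\,\beta_{K'} .$$
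Hence $(W_\ell^*1_{K'})(j)$ depends only on the class of $j$. So does $v(j)=\beta(j)/\psi'(h(j))$ in the last layer. By (P), these conclusions hold for the initial networks.

Both networks are therefore lifts of the network whose neurons are the classes, with masses $P(K)$ and weights $\bar w_\ell(K',K)=A_i(K)/P(K)$ for $i\in K'$. ∎

### 6.5 Proofs of the consequences

*Proof of Corollary 3.7.* Networks with the same $\mu$ are lifts of a common network, and a training step preserves this relation. Thus $\mu$ is closed. If $D$ is closed and $D(\theta)=D(\theta')$, induction on the number of steps gives $\theta\sim\theta'$. Theorem 3.5 then gives $\mu(\theta)=\mu(\theta')$. ∎

*Proof of Corollary 3.8.* The exact transfers of $\theta$ are precisely the lifts of the network $\bar\theta$ from Section 6.2. A measure-preserving map from a uniform $N_\ell$-point space to $(S_\ell,\mu_\ell)$ exists exactly when $N_\ell$ times each atom's mass is an integer. Given such maps, taking $Z_\ell=0$ defines a lift.

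If the biases are distinct, the label maps of $\theta$ are injective, so $\bar\theta$ is a relabelling of $\theta$. The second assertion is then Definition 3.4. ∎

*Proof of Theorem 3.9.* We first check continuity and compactness.

Fix a stream, a time and an input. For uniformly bounded networks, all preactivations involved lie in a fixed compact interval. Replace $\psi$ and $\psi'$ by polynomials uniformly close to them on a larger interval. The prediction changes by a uniformly small amount and becomes an element of $\mathcal P$. Hence convergence of the complete RC measures to $\mu(\theta)$ implies convergence of the predictions to those of $\theta$.

Every subsequence has a further subsequence along which the measures $\mu_\ell^N$ and $\nu_\ell^N$ of Section 6.2 converge weakly. The bound $|\nu_\ell|\le M\mu_{\ell+1}\otimes\mu_\ell$ and the identities (6.1) pass to the limit. The construction of $\bar\theta$ therefore applies to the limit. By (6.1) and induction, its statistic $a$ equals $\xi_a$ almost everywhere. So every limit point of $\mu(\theta^N)$ is the complete RC measure of a network.

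These facts give 3⇒1, and 1⇒2 is immediate. Under 2, any two limiting networks have the same loss curve with positive probability. By Theorem 3.5 they have the same measure, which proves 3. Applying Theorem 3.5 to a limiting network and $\theta$ gives the criterion for a prescribed limit.

For independent sampling, the expectation of each tree moment differs from that of $\theta$ by $O(1/N)$, the contribution of repeated indices. Changing one sampled neuron changes the moment by $O(1/N)$. The bounded differences inequality and the Borel–Cantelli lemma give almost sure convergence. ∎

### 6.6 Proofs of the sharpness statements

*Proof of Proposition 4.2.* If $\psi(0)=0$, set $v=b_L=w_{L-1}=0$. The output and gradient remain zero forever, whatever $b_1$ is.

If $\psi'(0)=0$, set $b_L=w_{L-1}=0$. All $\beta_\ell$ remain zero, and the predictions again do not depend on $b_1$.

If $\psi$ is affine, take $N_1=3$ and an orthogonal matrix $O$ fixing the constant vectors. The map $(u,b_1,W_1)\mapsto(Ou,Ob_1,W_1O^*)$ preserves the output and commutes with (3.1). Choose $O$ to send $b_1=(1,-1,0)$ to $(1,1,-2)/\sqrt3$.

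In each case, equivalent networks can have different laws of $b_1$. ∎

*Proof of Proposition 4.3.* Let $w_1$ be the biadjacency matrix of a cycle of length $2N$. Let $w_1'$ be that of the disjoint union of cycles of lengths $2N-4$ and $4$. In each graph mark one first-layer vertex, chosen on the cycle of length $2N-4$ in the second graph. Let $b_1$ be its indicator, let $b_2=0$, and let all entries of $u$ and $v$ equal one.

The statistic $(W_1^*W_1)^Nb_1$ is positive everywhere in the first network and vanishes at two neurons in the second. So the complete RC measures differ.

Let $\delta$ be the graph distance to the mark. Call a pair of functions, on the same layer of the two networks, *$k$-radial* if both are the same function of $\min(\delta,k)$. Two facts follow from the shape of the graphs:

- if $k\le N-2$, the two functions have equal integrals;
- if $k\le N-3$, the initial operators $W_1$ and $W_1^*$ send the pair to a $(k+1)$-radial pair.

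The initial vector weights are $1$-radial, which proves the claim about heights.

Suppose that at step $t$ the vector weights are $(2t+1)$-radial. Suppose also that the hidden matrices differ from $\rho^t$ times their initial values by sums of tensor products of such pairs. If $2t+1\le N-3$, then $z_2$ and $\beta_2$ are $(2t+2)$-radial and the predictions agree. If also $2t+2\le N-3$, then $\beta_1$ is $(2t+3)$-radial and the hypothesis holds at step $t+1$. The predictions therefore agree whenever $t\le N/2-2$. ∎
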